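# THE GENERALIZED JACOBIAN OF FISCHER-BURMEISTER TYPE OPERATORS FOR LINEAR COMPLEMENTARITY PROBLEMS: EXACT DESCRIPTION, UNIVERSALITY AND COMPLEXITY

Claude

*Autonomous unpublished manuscript*

Abstract. *Semismooth Newton methods for complementarity problems are usually analyzed through an overestimate of the generalized Jacobian, the C-subdifferential. We determine the true object for a two-parameter class of NCP-functions containing the Fischer-Burmeister function and its penalized version. The B-subdifferential is described exactly when the mapping is affine or its Jacobian has no zero minor. Sharp inner and outer sets are given for all continuously differentiable mappings. The generalized Jacobian is shown to be universal: every nonempty compact convex semialgebraic set is an affine image of one of its faces, for some symmetric positive definite linear complementarity problem. For linear problems with rational data and fixed rational parameters, membership in the B-subdifferential is decidable in polynomial time, membership in the generalized Jacobian is $\exists\mathbb R$-complete, and BD-regularity and CD-regularity of a solution are $\forall\mathbb R$-complete. As an application, we characterize both regularity conditions for frictionless contact with a symmetric positive definite stiffness matrix.*

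Keywords: Complementarity problem, Generalized Jacobian, Semismooth Newton method, Existential theory of the reals

1. **Introduction.** Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. The nonlinear complementarity problem (NCP) asks for $x$ with

$$x\geqslant0,\quad F(x)\geqslant0,\quad \langle x,F(x)\rangle=0. \tag{1}$$

It is a linear complementarity problem (LCP) when $F(x)=Mx+q$. For $\tau_1\in(0,4)$ and $\tau_2\geqslant0$, consider the NCP-function

$$\phi(z)=z_1+z_2-\rho(z)+\tau_2(z_1)_+(z_2)_+,\qquad \rho(z)=\sqrt{z_1^2+z_2^2+(\tau_1-2)z_1z_2}. \tag{2}$$

This class contains the Fischer-Burmeister (FB) function [1], the Kanzow-Kleinmichel functions [2] and, up to a factor, the penalized FB function [3]. It was studied with both parameters by Li and Wang [4]. Problem (1) is equivalent to

$$\Phi(x)=0,\qquad \Phi_i(x)=\phi(x_i,F_i(x)). \tag{3}$$

The semismooth Newton method for (3) uses matrices from the B-subdifferential $\partial_B\Phi$ or from its convex hull, the generalized Jacobian $\partial\Phi$. Its standard local theory assumes that these matrices are nonsingular at the solution [5, 6]. The two assumptions are called BD-regularity and CD-regularity.

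In the analysis of (3), both sets are usually replaced by a row-by-row overestimate, the C-subdifferential $\partial_C\Phi$, and both assumptions by R-regularity [2, 3, 7, 8]. Li and Wang [4] compute the generalized gradient of $\phi$ exactly, but they turn to $\partial_C\Phi$ because of the difficulty of describing $\partial\Phi$. Single elements of $\partial_B\Phi$ are constructed in [8, 9]. Izmailov and Kurennoy [10] compare the regularity conditions for the FB and minimum functions through implications and counterexamples. For the minimum of two affine mappings, Dussault, Gilbert and Plaquevent-Jourdain [11] describe the whole B-subdifferential by a hyperplane arrangement and Gordan's alternative. Hardness results for testing stationarity of piecewise affine functions are given in [12]. To our knowledge, neither the sets $\partial_B\Phi$ and $\partial\Phi$ for (2) nor the exact complexity of their regularity conditions has been determined.

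We settle these questions for LCPs and every member of the class (2). In statements about complexity, $\tau_1,\tau_2$ are fixed rationals and the input is rational.

(a) We give an exact formula for $\partial_B\Phi$, with a polynomial-time membership test, and decide when $\partial\Phi=\partial_C\Phi$. The formula also holds for nonlinear $F$ when $F'(x)$ has no zero minor. For general $F$ we find the best inner and outer sets determined by $F(x)$ and $F'(x)$ (Section 3).

(b) The set $\partial\Phi$ is universal, even at the solution of a symmetric positive definite LCP. Affine images of its faces give all nonempty compact convex semialgebraic sets. In particular, it need not have a semidefinite representation. Membership in it is $\exists\mathbb R$-complete (Section 4).

(c) BD-regularity and CD-regularity of a solution of a general LCP are $\forall\mathbb R$-complete. In contrast, R-regularity is coNP-complete by [13]. Thus the two weaker conditions have no comparable characterization with short certificates of failure, unless $\mathrm{NP}=\exists\mathbb R$. We also show that R-regularity is the weakest first-order condition ensuring them when at most half of the indices are degenerate (Section 5).

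The formula in (a) extends the alternative used in [11] from signs to directions in the plane. Its limiting directions are analogous to the phase limit sets of [14], and its proof uses lexicographic directions as in [15]. Part (b) is in the spirit of Mnëv's universality theorem [16]. Its main ingredient is an inequality among three gradients of $\rho$ that is tight exactly on a parabola.

2. **Preliminaries.** The set $\partial_B\Phi(x)$ consists of all limits of $\Phi'(y)$ as $y\to x$ through points of differentiability, and $\partial\Phi(x)=\operatorname{co}\partial_B\Phi(x)$. The set $\partial_C\Phi(x)$ consists of the matrices whose $i$-th row lies in $\partial\Phi_i(x)$ for every $i$. It contains $\partial\Phi(x)$ [17]. At a point $x$, we write $M=F'(x)$ and

$$\alpha=\{i\mid x_i>0=F_i(x)\},\quad \beta=\{i\mid x_i=0=F_i(x)\},\quad \gamma=\{i\mid x_i=0<F_i(x)\}.$$

**Definition 2.1.** *A solution $x^*$ of (1) is*

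(a) *BD-regular (CD-regular) if every matrix in $\partial_B\Phi(x^*)$ (in $\partial\Phi(x^*)$) is nonsingular;*

(b) *R-regular if the minors $\det M_{II}$, $\alpha\subseteq I\subseteq\alpha\cup\beta$, are nonzero and have the same sign. The empty minor is $1$.*

By Schur's formula, (b) is the usual definition [4, Definition 4.1].

Put $s_0=1-\tau_1/2\in(-1,1)$ and $\kappa=2-\sqrt{\tau_1}>0$. Since

$$\rho(z)^2=(z_2-s_0z_1)^2+(1-s_0^2)z_1^2,$$

$\rho$ is a Euclidean norm. Its gradient $\rho'$, written as a row, is odd and constant on rays, and maps the unit circle bijectively onto an ellipse. Define $(a(z),b(z))=(1,1)-\rho'(z)$ for $z\neq0$.

**Lemma 2.1.** *The functions $a$ and $b$ have the following properties:*

(a) *$0\leqslant a,b\leqslant2$ and $a+b\geqslant\kappa$. Moreover, $a$ vanishes exactly on the ray of $(1,0)$, and $b$ exactly on the ray of $(0,1)$.*

(b) *$b(z)\geqslant a(z)$ if $z_2\leqslant z_1$.*

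(c) *In the positive quadrant, $a$ increases and $b$ decreases with the slope $z_2/z_1$.*

**Proof:** We have $|\rho'(z)v|\leqslant\rho(v)$, with equality only for $v$ parallel to $z$. Taking $v=(1,0),(0,1),(1,1)$ gives (a). Part (b) follows from $b-a=(1+s_0)(z_1-z_2)/\rho(z)$. For (c), the function $R(s)=\rho(1,s)$ has $R''>0$, and $a=1-R+sR'$, $b=1-R'$.

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding existential sentences over the reals. It contains NP, and $\forall\mathbb R$ is the class of complements. A spectrahedral shadow is an affine image of the solution set of a linear matrix inequality. We use three published results.

**Lemma 2.2.** (a) [18] *It is $\exists\mathbb R$-complete to decide whether finitely many rational polynomials of degree at most two have a common zero in the unit ball.*

(b) [19, Theorem 2.7.2] *A closed semialgebraic set is a finite union of sets $\{f_1\geqslant0,\dots,f_s\geqslant0\}$ with polynomials $f_j$.*

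(c) [20] *Some compact convex semialgebraic set is not a spectrahedral shadow.*

In (a), the ball can be replaced by any fixed rational cube. Indeed, add the equation $u_0^2+\|u\|^2=1$ with a new variable $u_0$, and change variables affinely.

3. **Generalized Differentials of the Equation Operator.** In this section, we describe $\partial_B\Phi(x)$ and compare $\partial\Phi(x)$ with $\partial_C\Phi(x)$. The indices at which $\Phi$ has a kink form the set

$$\mathcal N=\beta\ \text{ if }\tau_2=0,\qquad \mathcal N=\beta\cup\gamma\cup\{i\in\alpha\mid F_i'(x)\neq0\}\ \text{ if }\tau_2>0.$$

If $\mathcal N$ is empty, all three differentials equal $\{\Phi'(x)\}$, so assume that it is not. For $i\in\mathcal N$, let

$$g_i(y)=\begin{cases}(y_i,F_i(y))&i\in\beta\\ F_i(y)&i\in\alpha\\ y_i&i\in\gamma\end{cases}\qquad\text{and}\qquad A_i=g_i'(x)\neq0.$$

A *phase* is a family $\theta=(\theta_i)_{i\in\mathcal N}$, where $\theta_i$ is a unit vector of $\mathbb R^2$ for $i\in\beta$ and $\theta_i=\pm1$ otherwise. The phase of a family of nonzero vectors is obtained by normalizing them. Let $V(\theta)$ be the matrix with rows

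$$V_i=\begin{cases}a(\theta_i)e_i^T+b(\theta_i)F_i'(x)&i\in\beta\\ \big(2-\frac{\tau_1}2+\tau_2(x_i+F_i(x))(\theta_i)_+\big)A_i&i\in\mathcal N\setminus\beta\\ \Phi_i'(x)&i\notin\mathcal N.\end{cases} \tag{4}$$

We need three sets of phases:

- $\Theta$ is the set of limits of the phases of $(g_i(y))$ as $y\to x$ with all $g_i(y)\neq0$.
- $\Theta^-$ is the closure of the set of phases of $(A_id)$, over all $d$ with all $A_id\neq0$.
- $\Theta^+$ is the set of $\theta$ for which some $d\neq0$ satisfies $A_id\in[0,\infty)\theta_i$ for all $i\in\mathcal N$.

The directions $d$ with all $A_id\neq0$ are dense. Hence the projection of $\Theta^-$ onto a subset of the indices is the set $\Theta^-$ defined by that subset alone. We call this the *projection property*.

**Proposition 3.1.** *The following statements hold:*

(a) *$\partial_B\Phi(x)=V(\Theta)$ and $\Theta^-\subseteq\Theta\subseteq\Theta^+$.*

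(b) *$\partial_C\Phi(x)$ contains $V(\theta)$ for every phase $\theta$. Its extreme points are the $V(\theta)$ with $\theta_i\in\operatorname{im}A_i$ for all $i$, and distinct phases of this kind give distinct matrices.*

**Proof:** (a) Let $y$ be near $x$ and $g_i(y)=0$. If $i\in\beta$, the directional derivative of $\Phi_i$ at $y$ is a linear form minus $\rho(g_i'(y)d)$, which is not linear. If $i\in\mathcal N\setminus\beta$, then $\Phi_i$ is a smooth function plus a positive multiple of $(g_i)_+$, and $g_i'(y)\neq0$. In both cases $\Phi$ is not differentiable at $y$.

Now let differentiability points $y$ tend to $x$, with the phases of $(g_i(y))$ tending to $\theta$. The derivative of the penalty term tends to zero for $i\in\beta$, and also for $i\in\alpha$ with $F_i'(x)=0$. Direct differentiation therefore gives $\Phi'(y)\to V(\theta)$. Differentiability points are dense, and the phase is continuous on the open set where all $g_i\neq0$. So every $\theta\in\Theta$ arises in this way.

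The points $y=x+td$ with $t\downarrow0$ give $\Theta^-\subseteq\Theta$, because $\Theta$ is closed. A limit $d$ of $(y-x)/\|y-x\|$ gives $\Theta\subseteq\Theta^+$.

(b) Apply the same argument to one component. If $A_i$ has rank two, then $\partial\Phi_i(x)$ is a filled ellipse with boundary parametrized by $\theta_i$. If $i\in\mathcal N\setminus\beta$, it is a segment with endpoints given by $\theta_i=\pm1$. In the remaining case, $i\in\beta$ and $F_i'(x)=me_i^T$, so

$$V_i=\big(1+m-\rho'(\theta_i)(1,m)^T\big)e_i^T.$$

These rows fill a segment whose endpoints correspond to the two unit vectors in $\operatorname{im}A_i$. Taking the product over $i$ proves (b).

A *dependence* is a nonzero family $\eta=(\eta_i)_{i\in\mathcal N}$ with $\sum_iA_i^T\eta_i=0$. We call it *positive at $\theta$* if $\langle\eta_i,\theta_i\rangle>0$ for every $i$ with $\eta_i\neq0$.

**Algorithm 3.1.** *(Test for $\theta\in\Theta^-$)*

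Step 0: *Let each $\theta_i$ be given up to a positive factor. Set $I=\mathcal N$ and $k=1$.*

Step 1: *If $I=\emptyset$, accept.*

Step 2: *Find $d^k$ and $t_i\geqslant0$ with $A_id^k=t_i\theta_i$ for $i\in I$ and $\sum_{i\in I}t_i=1$. If there are none, reject.*

Step 3: *Delete from $I$ all $i$ with $t_i>0$. Set $k=k+1$ and go to Step 1.*

**Theorem 3.1.** *For a phase $\theta$, the following statements are equivalent:*

(a) *$\theta\in\Theta^-$.*

(b) *No dependence is positive at $\theta$.*

(c) *Algorithm 3.1 accepts.*

**Proof:** Let $\eta$ be positive at $\theta$. If the phase of $(A_id)$ is close to $\theta$, then $0=\sum_i\langle\eta_i,A_id\rangle>0$, which is impossible. Thus (a) implies (b).

Suppose that the algorithm rejects. Then the simplex $\{(t_i\theta_i)_{i\in I}\mid t\geqslant0,\ \sum t_i=1\}$ misses the subspace $\{(A_id)_{i\in I}\mid d\in\mathbb R^n\}$. Strict separation gives $(\eta_i)_{i\in I}$ orthogonal to the subspace, with $\langle\eta_i,\theta_i\rangle>0$ for all $i\in I$. Extending it by zero contradicts (b). Thus (b) implies (c).

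If the algorithm accepts, it has found at most $n$ vectors $d^k$ such that

$$\text{for each }i\in\mathcal N,\text{ the first nonzero term of }A_id^1,A_id^2,\dots\text{ is a positive multiple of }\theta_i. \tag{5}$$

For $d=\sum_k\varepsilon^kd^k$, the phase of $(A_id)$ tends to $\theta$ as $\varepsilon\downarrow0$. This gives (a).

**Theorem 3.2.** *The following statements hold:*

(a) *If $F$ is affine, or if $F'(x)$ has no zero minor, then $\Theta=\Theta^-$. Consequently,*

$$\partial_B\Phi(x)=\{V(\theta)\mid\text{no dependence is positive at }\theta\}. \tag{6}$$

(b) *For any prescribed $F(x)$ and $F'(x)$, some $C^\infty$ mapping with these data has $\Theta=\Theta^+$.*

**Proof:** (a) The affine case is immediate. If $F'(x)$ has no zero minor, any $n$ of the rows $e_i^T,F_i'(x)$ are linearly independent. Let $\theta\in\Theta^+$, with corresponding vector $d\neq0$, and suppose that $\eta$ is positive at $\theta$. The identity $\sum\langle\eta_i,A_id\rangle=0$ forces $A_id=0$ whenever $\eta_i\neq0$. These $A_i$ contain more than $n$ rows, since their rows are dependent. Hence $d=0$, a contradiction. So $\Theta^+=\Theta^-$.

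(b) Let $\theta^k$ run through a countable dense subset of $\Theta^+$, taking each value infinitely often. Choose unit vectors $d^k$ with $A_id^k=t_i^k\theta_i^k$ and $t_i^k\geqslant0$. Let $v_i^k$ be the first coordinate of $\theta_i^k$ for $i\in\mathcal N\setminus\alpha$, and zero otherwise. Put

$$y^k=x+4^{-k}d^k+4^{-k^2}v^k.$$

For the affine mapping with the given data, $g_i(y^k)$ differs from $(4^{-k}t_i^k+4^{-k^2})\theta_i^k$ only in the coordinate $F_i$, and only by $O(4^{-k^2})$. For each large $k$, remove this difference by adding to $F$ a multiple of $\chi(4^{k+1}(y-y^k))$. Here $\chi$ is a smooth function supported in the unit ball, with $\chi(0)=1$.

The supports of these corrections are disjoint, and their derivatives of order $m$ are $O(4^{mk-k^2})$. Their sum is therefore $C^\infty$ and vanishes to infinite order at $x$. The new mapping has phase $\theta^k$ at $y^k$, so $\Theta=\Theta^+$.

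Thus neither inclusion in Proposition 3.1(a) can be improved using only $F(x)$ and $F'(x)$.

**Corollary 3.1.** *For fixed rational $\tau_1,\tau_2$ and rational $M,q,x,V$, one can decide in polynomial time whether $V\in\partial_B\Phi(x)$ for the LCP with data $M,q$.*

**Proof:** If $A_i$ has rank two, the row $V_i$ determines the only candidate for $\rho'(\theta_i)$ by a rational linear system. We test whether it lies on the ellipse, and if so obtain a rational vector on the ray of $\theta_i$. Every other row has at most two candidate values, each involving at most one square root. Algorithm 3.1 then solves at most $n$ linear programs.

Let $V^0=\frac12(V(\theta)+V(-\theta))$. This matrix does not depend on $\theta$ and is the center of $\partial_C\Phi(x)$.

**Theorem 3.3.** *The following statements hold:*

(a) *If the row spaces of the $A_i$ form a direct sum, then $\partial\Phi(x)=\partial_C\Phi(x)$. The converse holds if $F$ is affine or $F'(x)$ has no zero minor.*

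(b) *If $n\geqslant2$ and $F'(x)$ has no zero minor, then*

$$V^0+\Big(\frac12-\frac1n\Big)\big(\partial_C\Phi(x)-V^0\big)\subseteq\partial\Phi(x)\subseteq\partial_C\Phi(x).$$

**Proof:** (a) Equality holds exactly when every extreme point of $\partial_C\Phi(x)$ lies in $\partial_B\Phi(x)$. If the sum is direct, the map $d\mapsto(A_id)$ is onto $\prod\operatorname{im}A_i$, and Proposition 3.1 gives equality.

Otherwise there is a dependence with all $\eta_i\in\operatorname{im}A_i$. Choose unit vectors $\theta_i\in\operatorname{im}A_i$ with $\theta_i=\eta_i/\|\eta_i\|$ whenever $\eta_i\neq0$. Then $\theta\notin\Theta^-=\Theta$. All phases in $\Theta^-$ have their components in the spaces $\operatorname{im}A_i$. By Proposition 3.1(b), the extreme point $V(\theta)$ is not in $\partial_B\Phi(x)$.

(b) Let $r\leqslant2n$ be the total number of rows of the $A_i$. By (a), we may assume $r>n$. Take a set $I\subseteq\mathcal N$ whose matrices have at most $n-1$ rows altogether, and any phase $\theta$. By linear independence, there are $d$ and $d'$ with

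$$A_id=0,\quad A_id'=\theta_i\quad(i\in I),\qquad A_id\neq0\quad(i\notin I).$$

The directions $\pm d+\varepsilon d'$ give, as $\varepsilon\downarrow0$, two phases in $\Theta^-$ that equal $\theta$ on $I$ and are opposite off $I$. So $\partial\Phi(x)$ contains the matrix that agrees with $V(\theta)$ in the rows $I$ and with $V^0$ elsewhere.

Arrange the $r$ rows in a cycle, keeping the rows of each $A_i$ adjacent. For each window of $n-1$ consecutive rows, let $I$ consist of the indices whose rows all lie in the window. Each index belongs to at least $n-2$ of these $r$ sets. Averaging over the windows scales each row of $V(\theta)-V^0$ by a factor, independent of $\theta$, of at least $(n-2)/(2n)$. Since $\partial_C\Phi(x)-V^0$ is a product of symmetric convex sets, the result follows.

For example, let $\tau_2>0$ and $n\geqslant2$, and let $x^*$ be a solution at which $F'$ has no zero minor. Then $r=n+|\beta|$. So $\partial\Phi(x^*)=\partial_C\Phi(x^*)$ exactly when $x^*$ is strictly complementary.

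The element of $\partial_C\Phi$ computed by [4, Algorithm 3.1] need not lie in $\partial\Phi$. For $F(y)=(1,-y_1)$, $x=(0,1)$ and $\tau_2>0$, it is the extreme point $V(-1,-1)$, which is excluded by the dependence $\eta=(-1,-1)$.

4. **Universality of the Generalized Jacobian.** We now show that the simplicity of (6) is lost on passing to the convex hull. For a polytope $P\subset(\mathbb R^2\setminus\{0\})^m$, define

$$\Omega(P)=\operatorname{co}\{(\rho'(z^1),\dots,\rho'(z^m))\mid(z^1,\dots,z^m)\in P\}.$$

**Lemma 4.1.** *Let $P=\{z\mid Bz\leqslant c\}\subset(\mathbb R^2)^m$ be a nonempty polytope on which $z_2^i<2z_1^i$ for all $i$. There are a symmetric positive definite $M$, a vector $q\geqslant0$ and an injective affine map $\Lambda$ such that*

$$\Lambda(\omega)\in\partial\Phi(0)\iff\omega\in\Omega(P),$$

*and $\Lambda(\Omega(P))$ is a face of $\partial\Phi(0)$. For rational data and fixed rational parameters, $M,q,\Lambda$ are rational and can be computed in polynomial time.*

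**Proof:** Add a pair $z^0$, let $\mathbf 1$ be the vector of ones, and consider the cone

$$\mathcal C=\{(z^0,z)\mid Bz\leqslant z_1^0c+z_2^0\mathbf 1,\ \ 0\leqslant z_2^0\leqslant z_1^0\}.$$

Write its inequalities as $\ell_j\geqslant0$, $j\in J$, with nonzero linear forms $\ell_j$. Since $P$ is bounded and nonempty, $z_1^0>0$ on $\mathcal C\setminus\{0\}$.

The LCP has variables $x_i,x_{i'}$ for $0\leqslant i\leqslant m$, and $x_j$ for $j\in J$. Put $\zeta^i(x)=(x_i,2x_i-x_{i'})$ and $\zeta=(\zeta^0,\dots,\zeta^m)$. Define the symmetric matrix $M$ by

$$\frac12x^TMx=\sum_{i=0}^m\Big(x_i^2-x_ix_{i'}+\frac12x_{i'}^2\Big)+\sum_{j\in J}\Big(x_j\ell_j(\zeta(x))+\frac\mu2x_j^2\Big).$$

The first sum has a Hessian with eigenvalues larger than $1/3$. So $M$ is positive definite if $\mu$ exceeds three times the sum of the squared coefficients of the forms $\ell_j\circ\zeta$. Set $q_{i'}=1$ and let the other entries of $q$ be zero.

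The solution is $x=0$. The indices $i'$ form $\gamma$, and all others form $\beta$. Every $A_i$ with $i\in\beta$ has rank two. Moreover, if $d_J=0$, then

$$A_id=\zeta^i(d)\quad(0\leqslant i\leqslant m),\qquad A_jd=(0,\ell_j(\zeta(d)))\quad(j\in J). \tag{7}$$

Let $\mathcal G$ be the set of matrices in $\partial\Phi(0)$ whose row $0$ is given by $\theta_0=(1,0)$ and whose rows $j\in J$ are given by $\theta_j=(0,1)$. These rows are extreme points of their ellipses. So $\mathcal G$ is a face, and it is the convex hull of the $V(\theta)$ with $\theta\in\Theta^-$ having these components.

Take such a $\theta$. Since $\theta\in\Theta^+$, some $d\neq0$ has $A_id\in[0,\infty)\theta_i$ for all $i\in\mathcal N$. The indices in $J$ give $d_J=0$ and $\zeta(d)\in\mathcal C\setminus\{0\}$. Rescale $d$ so that $\zeta_1^0(d)=1$. The index $0$ gives $\zeta_2^0(d)=0$. Hence $z=(\zeta^1(d),\dots,\zeta^m(d))$ lies in $P$, and $\theta_i$ is the direction of $z^i$ for $1\leqslant i\leqslant m$. Also $d_{i'}=2\zeta_1^i(d)-\zeta_2^i(d)>0$, so $\theta_{i'}=1$ when $\tau_2>0$.

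Conversely, let $z\in P$ and $0<\varepsilon<1$. Choose $d$ with $d_J=0$ and $\zeta(d)=((1,\varepsilon),z)$. All $\ell_j(\zeta(d))$ are positive. By (7), letting $\varepsilon\downarrow0$ gives the phase just described.

Let $\Lambda(\omega)$ have the rows $((1,1)-\omega^i)A_i$ for $1\leqslant i\leqslant m$. Let its other rows be the ones that we have shown to be constant on $\mathcal G$. Then $\mathcal G=\Lambda(\Omega(P))$, and every matrix $\Lambda(\omega)$ in $\partial\Phi(0)$ lies in $\mathcal G$. Rationality follows from $\rho'(1,0)=(1,-s_0)$ and $\rho'(0,1)=(-s_0,1)$.

Lemma 4.1 provides linear constraints. The next lemma provides a nonlinear one. Put

$$H(\xi_1,\xi_2)=(\xi_1,\xi_2+s_0\xi_1)^T,\qquad r(s)=\rho(H(1,s))=\sqrt{1-s_0^2+s^2},$$

and define the triple of plane vectors

$$Z(u,v)=\big(H(1,u),\ H(u+1,v+u),\ H(u+2,v+2u)\big).$$

It depends affinely and injectively on $(u,v)$. For small $u$, its three vectors have the same direction when $v=u^2$. For a triple of rows, define the linear form

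$$\lambda(\omega,\omega',\omega'')=\omega H(0,1)-\omega'H(1,-1)+\omega''H(1,-2).$$

Note that $\lambda(\omega,\omega,\omega)=0$. We apply $\rho'$ to triples componentwise.

**Lemma 4.2.** *There is a rational $\delta\in(0,1/8)$, depending only on $\tau_1$, such that*

$$\lambda\big(\rho'(Z(u,v))\big)\geqslant0\qquad\text{for }|u|,|v|\leqslant\delta,$$

*with equality if and only if $v=u^2$.*

**Proof:** By homogeneity,

$$\rho'(H(1,s))H(0,1)=r'(s),\qquad \rho'(H(1,s))H(1,-k)=G_k(s):=r(s)-(k+s)r'(s).$$

Put $\varepsilon=v-u^2$. For $k=1,2$, the vector $H(u+k,v+ku)$ is a positive multiple of $H(1,s_k)$, where $s_k=u+\varepsilon/(u+k)$. The expression in the lemma is therefore

$$h(u,\varepsilon)=r'(u)-G_1(s_1)+G_2(s_2),$$

and $h(u,0)=0$. Since $G_k'(s)=-(k+s)r''(s)$, we obtain

$$\frac{\partial h}{\partial\varepsilon}=\Big(1+\frac{\varepsilon}{(u+1)^2}\Big)r''(s_1)-\Big(1+\frac{\varepsilon}{(u+2)^2}\Big)r''(s_2).$$

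This also vanishes at $\varepsilon=0$, for every small $u$. As $r'''(0)=0$, we have

$$\frac{\partial^2h}{\partial\varepsilon^2}(0,0)=\frac34r''(0)>0.$$

Choose $\delta$ so that this second derivative is positive for $|u|\leqslant\delta$, $|\varepsilon|\leqslant2\delta$. Taylor's formula gives the result.

For $|u|,|v|\leqslant\delta$, the vectors in $Z(u,v)$ have positive first coordinate and slope less than $2$, as required in Lemma 4.1. Next, consider sets of the form

$$U=\{u\in[-\delta,\delta]^N\mid L(u,u^2)=0\}, \tag{8}$$

where $L$ is affine and $u^2$ is the componentwise square. Every quadratic system on a cube $[-\delta,\delta]^k$ can be put in this form. To do so, introduce the variables $u_{ij}=(u_i+u_j)/2$ and use

$$u_iu_j=2u_{ij}^2-\tfrac12(u_i^2+u_j^2).$$

**Theorem 4.1.** *Let $\tau_1\in(0,4)$ and $\tau_2\geqslant0$. For every nonempty compact convex semialgebraic set $S$, there is a symmetric positive definite LCP with solution $x^*$ such that $S$ is an affine image of a face of $\partial\Phi(x^*)$. In particular, $\partial\Phi(x^*)$ need not be a spectrahedral shadow.*

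**Proof:** The function $r'$ is a semialgebraic homeomorphism from $[-\delta,\delta]$ onto a neighborhood of zero. After scaling $S\subset\mathbb R^k$, we may assume that $S$ is the componentwise image under $r'$ of a compact semialgebraic set $S'\subseteq[-\delta,\delta]^k$.

Decompose $S'$ by Lemma 2.2(b), and replace each inequality $f_j\geqslant0$ by $f_j=y_j^2$. A finite union of algebraic sets is algebraic, so $S'$ is the projection of a compact algebraic set. Introduce variables for monomials to make its equations quadratic, and scale all new variables into $[-\delta,\delta]$. Then $S'$ is the projection of a set (8) onto its first $k$ coordinates.

Apply Lemma 4.1 to the polytope

$$P=\{(Z(u_i,v_i))_{i\leqslant N}\mid |u_i|,|v_i|\leqslant\delta,\ L(u,v)=0\}.$$

By Lemma 4.2, the sum of the forms $\lambda$ over the $N$ triples is nonnegative on $\Omega(P)$. Its zero set is the face

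$$\operatorname{co}\{(\rho'(Z(u_i,u_i^2)))_{i\leqslant N}\mid u\in U\}.$$

Multiply the first row of each of the first $k$ triples by $H(0,1)$. This linear map sends the face onto

$$\operatorname{co}\{(r'(u_1),\dots,r'(u_k))\mid u\in U\}=S.$$

Since a face of a face is a face, the first assertion follows.

A face is the intersection of the convex set with an affine subspace. Such intersections and affine images preserve spectrahedral shadows. So Lemma 2.2(c) gives the second assertion.

**Theorem 4.2.** *Fix rational $\tau_1,\tau_2$. Given a rational LCP, a rational point $x$ and a rational matrix $V$, deciding whether $V\in\partial\Phi(x)$ is $\exists\mathbb R$-complete. This remains true when $M$ is symmetric positive definite and $x$ is the solution.*

**Proof:** Condition (5) expresses $\theta\in\Theta^-$ by an existential formula of polynomial size. By Carathéodory's theorem, at most $n^2+1$ phases are needed to represent $V$. So the problem is in $\exists\mathbb R$.

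By Lemma 2.2(a), it is $\exists\mathbb R$-hard to decide whether a rational set (8) is nonempty. Scale $L$ so that $\|L(u,v)\|_\infty\leqslant1$ on $[-\delta,\delta]^{2N}$. Let $P$ consist of the points

$$\big((Z(u_i,v_i))_{i\leqslant N},\ (1-\sigma,-\sigma)\big)\quad\text{with}\quad |u_i|,|v_i|\leqslant\delta,\quad \|L(u,v)\|_\infty\leqslant\sigma\leqslant1.$$

This polytope satisfies the assumptions of Lemma 4.1.

The planar set $\mathcal D=\operatorname{co}\{\rho'(H(1,u))\mid|u|\leqslant\delta\}$ has nonempty interior. Fix a rational interior point $\omega^*$ and a rational $\varepsilon\in(0,1)$ such that

$$\omega^*-\varepsilon\mathcal D\subseteq(1-\varepsilon)\mathcal D. \tag{9}$$

Both depend only on $\tau_1$. Let $\bar\omega$ be the rational point whose first $3N$ components are $\omega^*$ and whose last component is

$$\varepsilon\rho'(1,0)+(1-\varepsilon)\rho'(0,-1).$$

By Lemma 4.1, it suffices to prove that $\bar\omega\in\Omega(P)$ exactly when $U\neq\emptyset$.

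Suppose that $\bar\omega$ is a convex combination, with positive weights, of generating points of $\Omega(P)$. Every form $\lambda$ vanishes at $\bar\omega$, so all these points have $v=u^2$ by Lemma 4.2. The open elliptic arc $\{\rho'(1-\sigma,-\sigma)\mid0<\sigma<1\}$ lies strictly on one side of the chord joining its endpoints. The last component of $\bar\omega$ lies on that chord. Hence only $\sigma=0$ and $\sigma=1$ occur, and $\sigma=0$ has total weight $\varepsilon$. A point with $\sigma=0$ gives an element of $U$.

Conversely, let $u\in U$, and give weight $\varepsilon$ to the point with parameters $(u,u^2)$ and $\sigma=0$. For $\sigma=1$, the constraint involving $L$ is void. So convex combinations of points with $\sigma=1$ and $v=u^2$ produce arbitrary triples $(\omega_i,\omega_i,\omega_i)$ with $\omega_i\in\mathcal D$, independently for each $i$. By (9), they supply the remaining part of $\bar\omega$.

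5. **Regularity Conditions for the Semismooth Newton Method.** When $F'$ is locally Lipschitz, $\Phi$ is strongly semismooth [2, 4]. The iteration

$$x^{k+1}=x^k-(V^k)^{-1}\Phi(x^k)$$

then converges quadratically near a BD-regular solution if $V^k\in\partial_B\Phi(x^k)$, and near a CD-regular solution if $V^k\in\partial\Phi(x^k)$ [5, 6]. This section examines what is lost when these conditions are replaced by R-regularity.

At a solution, every matrix in $\partial_C\Phi(x^*)$ has the following form. Its rows in $\alpha$ and $\gamma$ are positive multiples of $F_i'(x^*)$ and $e_i^T$, respectively. Its rows in $\beta$ are $a_ie_i^T+b_iF_i'(x^*)$, where $(a_i,b_i)$ is a convex combination of values of $(a,b)$. Its determinant is therefore a positive multiple of

$$\sum_{I\subseteq\beta}\ \prod_{i\in I}b_i\prod_{i\in\beta\setminus I}a_i\ \det M_{\alpha\cup I,\alpha\cup I}. \tag{10}$$

With Lemma 2.1(a), this recovers the known fact that R-regularity makes all these matrices nonsingular [2, 4].

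**Theorem 5.1.** *Let $x^*$ be a solution of (1).*

(a) *If the $2|\beta|$ rows $e_i^T,F_i'(x^*)$, $i\in\beta$, are linearly independent, then BD-regularity, CD-regularity and R-regularity are equivalent.*

(b) *If $2|\beta|\leqslant n$, then $x^*$ is R-regular if and only if it is BD-regular for every $C^\infty$ mapping with the same value and Jacobian at $x^*$.*

(c) *For all $m\geqslant2$ and $m\leqslant n<2m$, there are data $F(x^*),F'(x^*)$ with $|\beta|=m$ such that $x^*$ is not R-regular, but is CD-regular for every $C^1$ mapping with these data.*

**Proof:** Suppose that $x^*$ is BD-regular and that $\Theta$ projects onto the whole torus of phases $(\theta_i)_{i\in\beta}$. Then (10) has constant nonzero sign on this connected set. Taking each $\theta_i\in\{(1,0),(0,1)\}$ shows that $x^*$ is R-regular.

Under the assumption of (a), $\Theta^-$ already projects onto the torus. This proves (a), and also (b) when the rows are independent. If they are dependent and $2|\beta|\leqslant n$, some $d\neq0$ has $A_id=0$ for all $i\in\beta$. Then $\Theta^+$ projects onto the torus, and Theorem 3.2(b) completes the proof of (b).

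For (c), let $N\in\mathbb R^{m\times m}$ be symmetric positive semidefinite with kernel spanned by $(1,\dots,1,1-m)$. Choose $v$ with $Nv=\mathbf 1$. Let $E$ have $n-m\leqslant m-1$ independent columns orthogonal to $v$. Take

$$x^*=0,\qquad F(0)=\begin{pmatrix}0\\ \mathbf 1\end{pmatrix},\qquad F'(0)=\begin{pmatrix}N&E\\0&I\end{pmatrix}.$$

The solution is not R-regular, since $N$ is singular. Suppose that $Vw=0$ with $V\in\partial\Phi(0)$ and $w\neq0$. Then $w_\gamma=0$ and $w_i(Nw_\beta)_i\leqslant0$ for $i\in\beta$. So $Nw_\beta=0$, all entries of $w_\beta$ are nonzero, and $a_i=0$ for all $i\in\beta$.

By Lemma 2.1(a), some phase in $\Theta\subseteq\Theta^+$ equals $(1,0)$ throughout $\beta$. Thus some $d\neq0$ satisfies $d_\beta\geqslant0$ and $Nd_\beta+Ed_\gamma=0$. Multiplying by $v^T$ gives $d_\beta=0$, and then $d_\gamma=0$. This is a contradiction.

With many degenerate indices, the two weaker conditions can encode the positivity of a polynomial.

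**Proposition 5.1.** *Fix rational $\tau_1,\tau_2$. Given a rational polynomial $p$ of degree at most four in $k$ variables, one can construct in polynomial time a rational LCP and a solution $x^*$ such that:*

(a) *If $p>0$ on $[0,1]^k$, then $x^*$ is CD-regular.*

(b) *If $p$ has a zero in $[0,1]^k$, then $x^*$ is not BD-regular.*

**Proof:** We may assume that every variable occurs in $p$. Write $p$ as a constant $c_0$ plus nonconstant monomials $\mu$ with coefficients $c_\mu$. Write each monomial as an ordered product of at most four factors.

*The construction.* Let $D$ contain one index for every factor of every monomial, and two indices $l^-,l^+$ for every variable $l$. For $i\in D$, let $\pi(i)$ be the preceding factor of the same monomial. If there is none, or if $i=l^\pm$, let $\pi(i)=0$. The LCP has an index $0$, the indices $i\in D$, companions $i'$ for $i\in D$, and a set $J$ defined below. Put

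$$(Md)_i=d_i-d_{\pi(i)}+d_{i'},\qquad (Md)_{i'}=0\qquad(i\in D).$$

For each factor $i$ equal to the variable $l$, call $(l^-,i)$ and $(i,l^+)$ *links*. To a link $(i,m)$ attach the four linear forms

$$d_i,\qquad d_m-d_i,\qquad (Md)_m,\qquad (Md)_i-(Md)_m. \tag{11}$$

For each such form and each sign $\pm1$, introduce an index $j\in J$. Denote its form by $\ell_j$ and its sign by $\sigma_j$, and put

$$(Md)_j=d_j+\ell_j(d)+2\sigma_jd_0.$$

Finally, with $f(\mu)$ denoting the last factor of $\mu$, put

$$(Md)_0=c_0d_0+\sum_\mu c_\mu d_{f(\mu)}+C_1\sum_l(d_{l^+}-d_{l^-})-C_2\sum_{j\in J}\sigma_jd_j.$$

Here $C_1=4\sum_\mu|c_\mu|$, and $C_2\geqslant48kC_1/\kappa^2$ is rational. Let $x^*=e_0$. Choose $q$ so that $F(x^*)$ is one on the companions and zero elsewhere. Then $\alpha=\{0\}$ and $\beta=D\cup J$, and the companions form $\gamma$.

*Singularity.* Write $V\in\partial\Phi(x^*)$ as a convex combination of matrices $V(\theta)$ with $\theta\in\Theta^-$. For $i\in\beta$, let $(a_i,b_i)$ be the corresponding average of $(a(\theta_i),b(\theta_i))$, and put $t_i=b_i/(a_i+b_i)\in[0,1]$. All equations of $Vw=0$ except row $0$ determine $w$ from $w_0$:

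$$w_{i'}=0,\qquad w_i=t_iw_{\pi(i)},\qquad w_j=-t_j(\ell_j(w)+2\sigma_jw_0).$$

Take $w_0=1$. For $i\in D$, we have $w_i\in[0,1]$ and $(Mw)_i\in[-1,0]$. So $|\ell_j(w)|\leqslant1$. The matrix $V$ is singular exactly when the number

$$\mathcal E=(Mw)_0=\tilde p(t)+C_1\sum_l(t_{l^+}-t_{l^-})+C_2\sum_{j\in J}t_j(2+\sigma_j\ell_j(w)) \tag{12}$$

vanishes. Here $\tilde p(t)$ is obtained from $p$ by replacing each factor by its own $t_i$. The last sum in (12) is at least $T:=\sum_{j\in J}t_j$.

*Proof of (a).* Call a phase *good* if $a(\theta_i)\geqslant a(\theta_m)$ and $b(\theta_i)\leqslant b(\theta_m)$ for every link $(i,m)$. By Lemma 2.1(c), a direction $d$ at which all forms (11) are positive has a good phase, and limits of good phases are good.

Suppose that $\theta\in\Theta^-$ is not good. Along a subsequence of the directions defining it, a fixed form (11) is nonpositive. Passing to a further subsequence, a fixed $j$ has $\ell_j(d)+2\sigma_jd_0\leqslant0$, that is, $(Md)_j\leqslant d_j$. Lemma 2.1(a) and (b) give $b(\theta_j)\geqslant\kappa/2$.

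Let $\varepsilon$ be the total weight of the phases in $V$ that are not good. It follows that

$$\varepsilon\leqslant\frac2\kappa\sum_{j\in J}b_j\leqslant\frac{8T}{\kappa}.$$

For each link $(i,m)$, both $a_m-a_i$ and $b_i-b_m$ are at most $2\varepsilon$. Therefore

$$t_i-t_m=\frac{(b_i-b_m)a_m+b_m(a_m-a_i)}{(a_i+b_i)(a_m+b_m)}\leqslant\frac{2\varepsilon}{\kappa}\leqslant\Delta:=\frac{16T}{\kappa^2}.$$

Each factor $i$ equal to the variable $l$ thus satisfies $t_{l^-}-\Delta\leqslant t_i\leqslant t_{l^+}+\Delta$. Consequently,

$$|t_i-t_{l^-}|\leqslant t_{l^+}-t_{l^-}+3\Delta.$$

Put $\bar t=(t_{l^-})_l\in[0,1]^k$. Changing one factor at a time gives

$$|\tilde p(t)-p(\bar t)|\leqslant C_1\sum_l(t_{l^+}-t_{l^-}+3\Delta).$$

By (12),

$$\mathcal E\geqslant p(\bar t)-3kC_1\Delta+C_2T\geqslant p(\bar t)>0.$$

So $V$ is nonsingular.

*Proof of (b).* Let $p(\bar t)=0$. The function $b/(a+b)$ goes continuously from $1$ at $(1,0)$ to $0$ at $(0,1)$. Choose nonzero vectors $z^l\geqslant0$ at which it equals $\bar t_l$.

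For $\varepsilon>0$, take $d_0=0$ and $d_J=0$. Using the companion variables, we can prescribe

$$A_{l^-}d=z^l+\varepsilon(1,3),\qquad A_id=z^l+\varepsilon(2,2),\qquad A_{l^+}d=z^l+\varepsilon(3,1),$$

where $i$ runs over the factors equal to $l$. All forms (11) are positive, so each $A_jd$ has direction $(0,1)$.

Let $\varepsilon\downarrow0$ and use the projection property. We obtain a matrix in $\partial_B\Phi(x^*)$ with $t_j=0$ for $j\in J$, and with $t_i=\bar t_l$ for all indices $i\in D$ belonging to $l$. For this matrix, $\mathcal E=p(\bar t)=0$.

**Theorem 5.2.** *Fix rational $\tau_1\in(0,4)$ and $\tau_2\geqslant0$. Given a rational LCP and a rational solution $x^*$, deciding whether $x^*$ is BD-regular is $\forall\mathbb R$-complete. The same holds for CD-regularity.*

**Proof:** Failure of either condition means that $Vw=0$ for some $w\neq0$ and some $V$ in the corresponding set. By (5) and Carathéodory's theorem, this is an existential sentence of polynomial size.

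For hardness, take quadratic polynomials $f_1,\dots,f_s$ and apply Proposition 5.1 to $p=\sum f_j^2$. Each regularity condition fails exactly when the $f_j$ have a common zero in $[0,1]^k$. Lemma 2.2(a) finishes the proof.

6. **Application to Frictionless Contact Problem.** The discrete contact model in [4, Section 5] has a stiffness matrix $K$, a constraint matrix $T$, loads $f$ and initial gaps $h$. With $x$ denoting the compressive contact forces, it is the LCP with

$$M=TK^{-1}T^T,\qquad q=h-TK^{-1}f.$$

Assume that $K$ is symmetric positive definite. Every symmetric positive definite $M$ occurs in this algebraic model, with $T=I$ and $K=M^{-1}$. So Theorems 4.1 and 4.2 apply to it. Regularity, however, has a simple characterization.

**Theorem 6.1.** *For a solution $x^*$ of this problem, the following statements are equivalent:*

(a) *$x^*$ is CD-regular.*

(b) *$x^*$ is BD-regular.*

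(c) *Whenever the rows of $T$ indexed by a set $I\subseteq\alpha\cup\beta$ are linearly dependent, there is $v\neq0$ such that $v$ and $Mv$ vanish outside $I\cap\beta$, $Mv\leqslant0$, and $(Mv)_i<0$ for all $i$ with $v_i\neq0$.*

**Proof:** Let $V\in\partial\Phi(x^*)$ and $Vw=0$. Then $w_i(Mw)_i\leqslant0$ for every $i$, so $T^Tw=0$ and $Mw=0$. It follows that $V$ is singular exactly when the rows of $T$ indexed by $\alpha\cup\{i\in\beta\mid a_i=0\}$ are dependent.

If $a_i=0$, every phase used to represent $V$ has $\theta_i=(1,0)$. Hence both (a) and (b) fail exactly when, for some dependent set $I\subseteq\alpha\cup\beta$, a phase in $\Theta^-$ equals $(1,0)$ on $I\cap\beta$.

By the projection property and Theorem 3.1, no such phase exists precisely when some dependence supported in $I\cap\beta$ is positive at these directions. As $M$ is symmetric, such dependences have the form $\eta_i=(-(Mv)_i,v_i)$. Their positivity is the condition on $v$ in (c).

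R-regularity means here that no dependent set $I$ exists. Condition (c) allows some redundant constraints. For instance, let a single constraint be listed twice and be active with zero force. Up to scaling, $M=\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)$ and $x^*=q=0$. The vector $v=(-1,-1)$ satisfies (c), so the Newton iteration with elements of $\partial\Phi$ converges quadratically near $x^*$, although R-regularity fails.

7. **Conclusions.** For the class (2), we have described the B-subdifferential of the equation operator exactly when $F$ is affine or its Jacobian has no zero minor, and by sharp inclusions otherwise. For LCPs, the three differentials behave very differently. The largest is a product of ellipses and segments, and the smallest can be tested by linear programming. The generalized Jacobian lying between them is universal, and its membership problem is $\exists\mathbb R$-complete for rational data and parameters. Under the same conventions, BD-regularity and CD-regularity are $\forall\mathbb R$-complete. These are worst-case results about exact descriptions, and they do not bound the cost of a Newton step. They explain why the C-subdifferential and R-regularity are the appropriate tools in general, while Theorems 3.3, 5.1 and 6.1 show how much is lost by using them.
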